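# ONLINE INVERSE MATROID OPTIMIZATION PROBLEM UNDER THE WEIGHTED HAMMING DISTANCE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Matroids on a common set of $m$ elements arrive one at a time, each with a base. After every arrival, a given utility vector must be revised, within prescribed bounds, so that all the bases seen so far are optimal. We assume that this is always possible. Each revision of an entry costs the penalty of that entry. We give a deterministic polynomial-time algorithm whose total cost is at most $\exp(O((\log m)^{3/4}(\log\log m)^{1/4}))=m^{o(1)}$ times the cost of the best single modification chosen in hindsight. The factor does not depend on the number of arrivals or on the numerical data, and it also holds when the bases must be uniquely optimal. Even with randomization, a factor $\Omega(\log m)$ is unavoidable, and a factor $\Omega(m)$ is unavoidable for intersections of two matroids.

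*Mathematics Subject Classification:* 90C27, 68W27, 05B35.

*Key words:* matroids, inverse problems, Hamming distance, online algorithms, difference constraints.

## 1 Introduction

Let $S=\{1,\dots,m\}$ carry a utility vector $\mathbf c$, nonnegative bound vectors $\mathbf l,\mathbf u$ and a nonnegative penalty vector $\mathbf w$, all rational. A base of a matroid on $S$ is *optimal* under a vector $\mathbf d$ if no base has larger total utility. Matroids are given by independence oracles. The sum-type weighted Hamming distance is

$$H_w(\mathbf d,\mathbf d')=\sum_{i:\,d_i\ne d_i'}w_i .$$

The inverse matroid problem asks for a vector within the bounds, nearest to $\mathbf c$, that makes one given base optimal. Aman, Hassanpour and Tayyebi [2] solved it by a reduction to bipartite node cover.

Inverse optimization is often used to reconcile a model with observed decisions, and these are observed over time. Each correction must then be made without knowing the later observations, and an entry that is corrected twice is paid for twice. This leads to the following online problem. At stage $t=1,2,\dots$ we receive a matroid $M_t$ on $S$ and a base $B_t$ of $M_t$. We must then announce a vector $\mathbf d^t$ such that:

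- (I) $B_s$ is an optimal base of $M_s$ under $\mathbf d^t$ for every $s\le t$;
- (II) $-l_i\le d^t_i-c_i\le u_i$ for every $i\in S$.

In the *unique case*, (I) is replaced by:

- (III) $B_s$ is the only optimal base of $M_s$ under $\mathbf d^t$ for every $s\le t$.

We assume throughout that such a vector exists at each stage. With $\mathbf d^0=\mathbf c$, the cost of the first $T$ stages is $\sum_{t\le T}H_w(\mathbf d^{t-1},\mathbf d^t)$. Let $\mathrm{OPT}_T$ be the least distance from $\mathbf c$ to a vector that is admissible at stage $T$. By the triangle inequality, this is the least cost achievable with full knowledge of the future. An algorithm is *$\rho$-competitive* if its cost is always at most $\rho\cdot\mathrm{OPT}_T$.

We prove that both cases have a deterministic polynomial-time algorithm with ratio

$$\rho(m)=\exp\big(O((\log m)^{3/4}(\log\log m)^{1/4})\big).\tag{1}$$

For example, if all observations can be explained by correcting $k$ utilities, then $k\,m^{o(1)}$ corrections suffice online. This holds however many observations there are, even if an adversary chooses them after seeing our answers.

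The main tool is a convex potential built from shortest-path distances, where the length of a constraint is its slack. The minimizer of this potential may change in every coordinate at every stage. We show, however, that outside a small set of coordinates its displacement is a Lipschitz function with a small constant. Such a displacement can be ignored without losing feasibility.

Section 2 discusses earlier work. Section 3 develops the potential for systems of difference constraints. Sections 4 and 5 solve the two cases of the online problem. Section 6 gives lower bounds, and Section 7 concludes.

## 2 Literature review

Dell'Amico et al. [12] studied the inverse matroid problem under the $l_1$ norm. Under the Hamming distance, He et al. [15] treated spanning trees and Aman et al. [2] treated general matroids. Ahmadian et al. [1] and Bérczi et al. [8] considered variants in which a family of bases must be optimal, or must be exactly the set of optima. All these problems are offline.

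Online inverse linear optimization was introduced by Bärmann et al. [5]. The closest work to ours is by Oki and Sakaue [20]. For matroids, and more generally M-convex sets, they follow the centre of gravity of the consistent vectors and predict the wrong solution only $O(m\log m)$ times. Their algorithm may rewrite the whole vector at each update, and its guarantee does not improve when the initial vector is nearly correct. Corollary 2 gives at most $k\,m^{o(1)}$ wrong predictions for matroids when the initial vector has $k$ wrong entries.

Our admissible sets are nested and convex, so the problem is a form of nested convex body chasing [3, 4, 10]. Those papers measure movement in a norm, which gives no control over the number of entries changed. The unique case is also related to incremental topological ordering [7, 9, 14]. The bounds there depend on the size of the graph, whereas ours must be proportional to the optimal number of corrections. We know of no earlier $m^{o(1)}$ competitive ratio for our problem.

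Several ingredients are borrowed. Following a centre of the feasible region is standard; see [3, 20]. Exponential weights on distances are familiar from graph decomposition [19]. Lazy updates on a geometric schedule are used in robust interior point methods [16]. Barrier methods and multilevel rebuilding are combined for incremental graph problems in [11]. We also use McShane's extension formula [18] and the Rademacher–Menshov chaining argument. To our knowledge, the potential (2), its stability property (Lemma 3) and their use for competitive analysis are new.

## 3 Difference constraints with few modifications

In this section $n$ exceeds a suitable absolute constant, $L=\lceil\ln n\rceil$ and $\tau=n^{-2}$.

A *growing system of size $n$* has a node set $V$ with $|V|\le n$ and a root $0\in V$. All vectors have root coordinate zero. At steps $t=0,1,\dots,T$ we are given:

- a set $E_t$ of inequalities $y_i-y_j\le\kappa$, where $\kappa$ is an integer with $|\kappa|\le n$;
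- a set $A_t\subseteq V\setminus\{0\}$ of *active* nodes.

Both sets only grow, $A_0=\emptyset$, and $E_0$ contains the bounds $0\le y_i\le n$. The polytope $P_t$ defined by $E_t$ is assumed nonempty. Each node receives an integer weight $1\le\omega_i\le n$ no later than its activation.

We must choose $x^t\in P_t$ online. Step $t\ge1$ costs the total weight of the nodes of $A_t$ that are newly active or have $x^t_i\ne x^{t-1}_i$. For use in Section 4, we also fix at the outset a rational convex quadratic function $g$ with $0\le g\le n^9$ on $P_0$. The choice $g=0$ is allowed.

Regard each inequality $e$ as an undirected edge $ij$, with slack $\sigma_e(y)=\kappa-y_i+y_j$. For $y\in P_t$, let $\delta_t^y$ be the shortest-path distance in $(V,E_t)$ with edge lengths $\sigma_e(y)^{1-1/L}$. Let $R$ be the set of powers of two in $[n^{-16},n^2]$. Put $\pi_0=n^2$ and $\pi_k=1$ for $k\neq0$. Define

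$$Z_{t,i,r}(y)=\sum_{k\in V}\pi_k\exp\Big(-\frac{\delta_t^y(i,k)}r\Big),\qquad
\Phi_t(y)=g(y)+\sum_{i\in A_t}\omega_i\Big(1+\sum_{r\in R}\ln Z_{t,i,r}(y)\Big).\tag{2}$$

Each distance is a minimum of concave functions of $y$, so $\Phi_t$ is convex. As $t$ grows, $\Phi_t$ increases pointwise and $P_t$ shrinks. Hence $\varphi_t=\min_{P_t}\Phi_t$ is nondecreasing. Since $1\le Z_{t,i,r}\le n^3$, we have $0\le\Phi_t\le n^{10}$ and

$$\varphi_t\le\min_{P_t}g+O(L^2)\,\omega(A_t).\tag{3}$$

**Lemma 1.** *One can compute, online and in polynomial time, rational points $y^t\in P_t$ and rationals $0\le p_0\le p_1\le\cdots$ such that:*

- *$\Phi_t(y^t)\le\varphi_t+\tau$ and $|p_t-\varphi_t|\le\tau$;*
- *every inequality of $E_t$ is either tight on all of $P_t$ or has slack at least $n^{-15}$ at $y^t$.*

*Proof.* The ellipsoid method optimizes a linear function, to any prescribed accuracy and in polynomial time, over a convex body given by a weak membership oracle, an inner ball and an outer ball [13, Section 4.3]. The function $\Phi_t$ can be evaluated to any accuracy by shortest-path computations. Apply the method to the epigraph of $\Phi_t$, truncated at height $n^{10}+2$, working in the affine hull of $P_t$. This gives $\hat y\in P_t$ with $\Phi_t(\hat y)\le\varphi_t+n^{-3}$, and a nonnegative estimate of $\varphi_t$ within $\tau$. Let $p_t$ be the largest estimate so far.

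The polytope $P_t$ is integral by total unimodularity. For every ordered pair $i,j$, take a vertex maximizing $y_j-y_i$, and let $y^\circ$ be the average of these vertices. Every inequality that is not always tight has slack at least $n^{-2}$ at $y^\circ$. By convexity, $y^t=(1-n^{-13})\hat y+n^{-13}y^\circ$ has the required properties. $\square$

Write $\delta_t=\delta_t^{y^t}$, and let $D_t$ be the shortest-path distance with lengths $\sigma_e(y^t)$. We have $\sigma\le8\sigma^{1-1/L}$ for $0\le\sigma\le n^2$, and $\sigma^{1-1/L}\le\exp(15)\sigma$ for $\sigma\ge n^{-15}$. Therefore

$$D_t/8\le\delta_t\le\exp(15)D_t,\qquad \delta_t\le 2n,\qquad D_t(i,j)=0\ \text{ or }\ D_t(i,j)\ge n^{-15}.\tag{4}$$

For $i\in V$ and $r\in R$, define a probability distribution on $V$ by

$$\mu^t_{i,r}(k)=\pi_k\exp(-\delta_t(i,k)/r)\big/Z_{t,i,r}(y^t).$$

Now fix steps $s\le t$. Let $\bar y=(y^s+y^t)/2\in P_s$, and put

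$$\Delta(s,t)=p_t-p_s+4\tau,\qquad J=\tfrac12\big(g(y^s)+g(y^t)\big)-g(\bar y),$$

$$\gamma(i,k)=\delta_s^{\bar y}(i,k)-\tfrac12\big(\delta_s(i,k)+\delta_t(i,k)\big),\qquad
\beta_{i,r}=\sum_{k}\sqrt{\mu^s_{i,r}(k)\mu^t_{i,r}(k)}\,\exp\Big(-\frac{\gamma(i,k)}r\Big).$$

**Lemma 2.** *We have $\gamma\ge0$ and $\beta_{i,r}\le1$. The displacement $z=y^t-y^s$ satisfies*

$$|z_i-z_k|\le32\sqrt{L\,\delta_s^{\bar y}(i,k)\,\gamma(i,k)}.\tag{5}$$

*Moreover,*

$$2J+\omega(A_t\setminus A_s)+2\sum_{i\in A_s}\omega_i\sum_{r\in R}\ln\frac1{\beta_{i,r}}\le\Delta(s,t).\tag{6}$$

*Proof.* Let $Q$ be a path in $(V,E_s)$ that attains $\delta_s^{\bar y}(i,k)$. For $e\in Q$, put $\bar\sigma_e=\sigma_e(\bar y)$. The slacks of $e$ at $y^s$ and $y^t$ are $\bar\sigma_e(1\mp\theta_e)$ for some $|\theta_e|\le1$. With $a=1-1/L$, the nonconstant even terms of the binomial series of $(1+\theta)^a$ have negative coefficients. Thus

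$$\tfrac12\big((1+\theta)^a+(1-\theta)^a\big)\le1-\tfrac12a(1-a)\theta^2\le1-\theta^2/(4L).$$

The path $Q$ is available at both steps, so $\gamma(i,k)\ge\frac1{4L}\sum_{e\in Q}\bar\sigma_e^{\,a}\theta_e^2\ge0$. Also

$$|z_i-z_k|\le\sum_{e\in Q}2\bar\sigma_e|\theta_e|\le16\sum_{e\in Q}\bar\sigma_e^{\,a}|\theta_e|.$$

The Cauchy–Schwarz inequality now gives both (5) and $\beta_{i,r}\le1$.

By the definition of $\gamma$, we have $Z_{s,i,r}(\bar y)=\beta_{i,r}\sqrt{Z_{s,i,r}(y^s)Z_{t,i,r}(y^t)}$. Hence the left side of (6) is at most

$$\Phi_s(y^s)+\Phi_t(y^t)-2\Phi_s(\bar y)\le\varphi_t-\varphi_s+2\tau\le\Delta(s,t).\qquad\square$$

The next lemma is the central step.

**Lemma 3.** *There is a positive integer $K=O(L)$ with the following property. For $1/n\le\eta\le1/200$ and $s\le t$, there is a set $X\subseteq A_s$ with $\omega(X)\le\Delta(s,t)/\eta$ such that all $i,j\in(A_s\setminus X)\cup\{0\}$ satisfy*

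$$D_s(i,j)\le K\,D_t(i,j),\qquad |z_i-z_j|\le K\sqrt\eta\,D_t(i,j).$$

*Proof.* Call $i$ *stable* if $\beta_{i,r}\ge1-\eta$ for every $r\in R$. Let $X$ consist of the unstable nodes of $A_s$. The bound on $\omega(X)$ follows from (6). The root is stable, because the term $k=0$ of $\beta_{0,r}$ is at least $n^2/(n^2+n)\ge1-\eta$.

Fix a stable node $i$ and a scale $r$, and omit them from the notation. The numbers

$$b_k=\mu^s(k)+\mu^t(k)-2\sqrt{\mu^s(k)\mu^t(k)}\exp(-\gamma(i,k)/r)$$

sum to at most $2\eta$. They satisfy

$$b_k\ge\Big(\sqrt{\mu^s(k)}-\sqrt{\mu^t(k)}\Big)^2,\qquad b_k\ge\mu^t(k)\big(1-\exp(-2\gamma(i,k)/r)\big),$$

the second by completing the square. Call $k$ *typical for $i$* if

$$\mu^t(k)\ge\frac1{100n},\qquad\mu^s(k)\ge\frac{\mu^t(k)}4,\qquad\gamma(i,k)\le100\eta r.$$

Under $\mu^t$, the first condition fails with probability at most $1/100$. If the second fails, then $b_k\ge\mu^t(k)/4$, so it fails with probability at most $8\eta\le4/100$. If the third fails, then $b_k\ge100\eta\,\mu^t(k)$, so it fails with probability at most $2/100$. Thus the atypical nodes have probability at most $7/100$.

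A typical node $k$ has probability at least $1/(400n)$ under both distributions. Since $Z\ge1$ and $\pi_k\le n^2$, both $\delta_s(i,k)$ and $\delta_t(i,k)$ are at most $r\ln(400n^3)\le4rL$. Then $\delta_s^{\bar y}(i,k)\le5rL$, and (5) gives $|z_i-z_k|=O(rL\sqrt\eta)$.

Now let $i,j$ be stable, and take the least $r\in R$ with $r\ge\delta_t(i,j)$. The triangle inequality gives $\mu^t_{i,r}\le\exp(2)\mu^t_{j,r}\le8\mu^t_{j,r}$. Under $\mu^t_{i,r}$, the nodes atypical for $i$ or for $j$ therefore have probability at most $63/100$. So some node is typical for both, and

$$\delta_s(i,j)\le8rL,\qquad|z_i-z_j|=O(rL\sqrt\eta).$$

If $D_t(i,j)>0$, then (4) shows that $r\le2\delta_t(i,j)=O(D_t(i,j))$, and both claims follow.

If $D_t(i,j)=0$, then $r\le2n^{-16}$. Hence $D_s(i,j)<n^{-15}$, so $D_s(i,j)=0$ by (4). By Lemma 1, $i$ and $j$ are joined by a path of inequalities that are tight on all of $P_s$. Since $y^t\in P_s$, we get $z_i=z_j$. $\square$

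Call $x$ *$\varepsilon$-close at step $t$* if

$$|(x_i-y^t_i)-(x_j-y^t_j)|\le\varepsilon D_t(i,j)\qquad\text{for all }i,j\in V.\tag{7}$$

A $1$-close vector lies in $P_t$, since $D_t(i,j)\le\sigma_e(y^t)$ for every edge $e=ij$.

**Lemma 4.** *Let $x$ be $\varepsilon$-close at step $s$, let $t\ge s$, and let $\eta$ be as in Lemma 3. Suppose that $\varepsilon'=K(\varepsilon+\sqrt\eta)$ is rational. A deterministic polynomial-time procedure finds a vector $x'$ that is $\varepsilon'$-close at step $t$, and a set $Y$ with $A_t\setminus A_s\subseteq Y\subseteq A_t$, such that*

$$x'=x\ \text{ on }A_t\setminus Y,\qquad\omega(Y)\le3\Delta(s,t)/\eta.$$

*Proof.* Join two nodes of $A_s\cup\{0\}$ when $x$ violates (7) for them, at step $t$ and with $\varepsilon'$ in place of $\varepsilon$. The set $X$ of Lemma 3 is a node cover of this graph that avoids the root. Take all neighbours of the root, and cover the remaining edges by the $2$-approximation of [6]. This gives a cover that avoids the root and has weight at most $2\omega(X)$. Let $Y$ be its union with $A_t\setminus A_s$. The weight bound follows from Lemma 3 and (6).

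Put $U=(A_t\setminus Y)\cup\{0\}$ and

$$x'_i=y^t_i+\min_{j\in U}\big(x_j-y^t_j+\varepsilon'D_t(i,j)\big).$$

This vector is $\varepsilon'$-close. It agrees with $x$ on $U$, because $U$ contains no violating pair. $\square$

Each application of Lemma 4 loses a factor $K$, so we reach every step through a short chain of applications. Set

$$q=\Big\lceil\sqrt{\ln n/\ln\ln n}\Big\rceil,\quad\eta=(2K)^{-2(q+1)},\quad\lambda=\lceil n^{12/q}\rceil,\quad h_\nu=\lambda^{q-\nu}\eta/10\quad(0\le\nu\le q).$$

Both $\lambda$ and $1/\eta$ are $\exp(O(\sqrt{\log n\log\log n}))$. For large $n$, we have $1/n\le\eta\le1/200$, $h_q\ge4\tau$ and $h_0>p_t$.

**Algorithm 1** (step $t$).

**Input:** The sets $E_t$ and $A_t$, and the stored data of earlier steps.

**Step 1:** Compute $y^t$ and $p_t$ by Lemma 1.

**Step 2:** For $0\le\nu\le q$, let $t_\nu$ be the least $s$ with $\lfloor p_s/h_\nu\rfloor=\lfloor p_t/h_\nu\rfloor$. Put $t_{q+1}=t$. Thus $0=t_0\le t_1\le\dots\le t_{q+1}$.

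**Step 3:** Start from $x^{t,0}=y^0$, which is $0$-close at step $0$. For $\nu=1,\dots,q+1$, apply Lemma 4 to $x^{t,\nu-1}$ and the steps $t_{\nu-1},t_\nu$. Call the results $x^{t,\nu}$ and $Y^{t,\nu}$.

**Output:** $x^t=x^{t,q+1}$.

**Theorem 1.** *For a growing system of size $n$, Algorithm 1 runs in polynomial time, and $x^t$ is $1$-close at step $t$. Its total cost is at most*

$$\alpha(n)\Big(\omega(A_T)+\min_{P_T}g\Big),\qquad\text{where }\alpha(n)=\exp\big(O(\sqrt{\log n\log\log n})\big).$$

*Proof.* By induction, $x^{t,\nu}$ is $(2K)^\nu\sqrt\eta$-close at step $t_\nu$. Hence $x^t$ is $1$-close. Since $\Delta(t_{\nu-1},t_\nu)\le2h_{\nu-1}$, we have $\omega(Y^{t,\nu})\le6h_{\nu-1}/\eta$. In particular, $Y^{t,q+1}$ has weight less than one and is empty.

Compare steps $t-1$ and $t$, and let $\nu\ge1$ be the first index at which their sequences in Step 2 differ. Then $x^{t-1,\nu-1}=x^{t,\nu-1}$. Consider a node of $A_t$ that lies in none of the sets $Y^{t-1,\nu'}$ and $Y^{t,\nu'}$ with $\nu'\ge\nu$. It was already active at step $t_{\nu-1}\le t-1$, and it has the same value in both outputs. So it is not charged.

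If $\nu=q+1$, the step is therefore free. Otherwise it costs at most $24\lambda h_\nu/\eta$, and $\lfloor p_t/h_\nu\rfloor$ has just increased. For each $\nu$, this happens at most $p_T/h_\nu$ times. The total cost is thus at most $24q\lambda p_T/\eta$. If $A_T\neq\emptyset$, the claimed bound follows from (3). If $A_T=\emptyset$, the cost is zero.

Steps that add nothing can be skipped, so there are polynomially many steps. Each output comes from $q+1$ applications of Lemma 4, so its encoding length is polynomial. $\square$

**Corollary 1.** *If the nodes have arbitrary nonnegative rational weights $w_i$, points $x^t\in P_t$ can be maintained in polynomial time at total cost at most $8\alpha(n)\,w(A_T)$.*

*Proof.* While $w(A_t)=0$, use any feasible point. Afterwards work in phases. A phase sets $G=2w(A_t)$, restarts Algorithm 1 with $g=0$ and $\omega_i=\max\{1,\lceil nw_i/G\rceil\}$, and lasts while the active weight is at most $G$.

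Within a phase, active nodes have $\omega_i\le n$ and $w_i\le G\omega_i/n$, and their total $\omega$-weight is at most $2n$. So the phase costs at most $2\alpha(n)G$. This includes the restart, at which all active nodes are activated afresh. The values of $G$ sum to at most $4w(A_T)$. $\square$

## 4 Online inverse problem for optimal bases

We first recall how an observation becomes a set of comparisons.

**Lemma 5.** *A base $B$ is optimal under $\mathbf d$ if and only if $d_j\le d_i$ whenever $i\in B$, $j\notin B$ and $B-i+j$ is a base. It is the only optimal base if and only if all these inequalities are strict.*

*Proof.* The first statement is the standard optimality condition [2, Theorem 1]. Strictness is clearly necessary for uniqueness. Suppose that it holds and that $B'\ne B$ is optimal. By symmetric exchange [2, Lemma 1], there are $i\in B\setminus B'$ and $j\in B'\setminus B$ such that $B-i+j$ and $B'-j+i$ are bases. The latter is better than $B'$, a contradiction. $\square$

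A *comparison system* has $m$ integer variables $z_i$. Each has an interval $I_i\subseteq\{0,\dots,3m\}$ of allowed values, an initial value $a_i\in I_i$ and a penalty $w_i$. Comparisons $z_j\le z_i$ arrive online, and the system stays feasible. Cost and optimum are defined as in Section 1.

The problem (I), (II) reduces to such a system. Let $v_1<\dots<v_N$ be the distinct numbers among all $c_i$, $c_i-l_i$ and $c_i+u_i$, so that $N\le3m$. Rounding an admissible vector down to this list preserves the comparisons, the bounds and all entries with $d_i=c_i$. We may therefore take $d_i=v_{z_i}$.

Theorem 1 charges for every active node, but we may pay only for the variables that an optimal solution changes. We first achieve this for a small range of values.

**Lemma 6.** *Consider fewer than $n/2$ variables with values in $\{0,\dots,b-1\}$, where $b\le n$, and integer weights $1\le\omega_i\le n$. Some are* anchored*: they exist from the start, with initial values $a_i$. The others are* free *and are created online. Comparisons and integer bounds arrive online, and the system stays feasible.*

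*An integer solution can be maintained in polynomial time so that, at any time, the total weight of the changes is at most*

$$\alpha'(n)\,(F+b^2W^*),\qquad\text{where }\alpha'(n)=\exp\big(O(\sqrt{\log n\log\log n})\big).$$

*Here $F$ is the weight of the free variables created so far. The number $W^*$ is the minimum, over the current integer solutions, of the weight of the anchored variables that differ from their initial values.*

*Proof.* Form a growing system with one node for each variable, reserving nodes for those not yet created. For each anchored $i$, add a node $i'$ that is never active, with the inequalities $y_{i'}\ge y_i$ and $y_{i'}\ge a_i$. Let $\xi_i(y)=2y_{i'}-y_i-a_i$ be the sum of their slacks. The set $E_0$ contains only these inequalities and the range bounds. Put

$$g(y)=\Lambda\sum_{i\text{ anchored}}\omega_i\,\xi_i(y)^2,\qquad\Lambda=L^6.$$

Taking $y_{i'}=\max\{y_i,a_i\}$ shows that $\min_{P_T}g\le\Lambda b^2W^*$ and $\varphi_0=0$.

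Run Algorithm 1, activating each free variable when it is created. As long as some inactive anchored $i$ has $\xi_i(y^t)\ge1/4$, activate it in an additional step. Then output the values $\lfloor x^t_i+1/2\rfloor$. This rounding preserves comparisons and integer bounds. An inactive anchored variable keeps its initial value, because

$$|x^t_i-a_i|\le D_t(i,0)+|y^t_i-a_i|\le2\xi_i(y^t)<\tfrac12 .$$

Let $W$ be the weight of the anchored variables that have been activated. By Theorem 1, the changes have weight at most $\alpha(n)(F+W+\Lambda b^2W^*)$. It remains to bound $W$.

The term $2J$ in (6) gives

$$\sum_i\omega_i\big(\xi_i(y^t)-\xi_i(y^s)\big)^2\le2\Delta(s,t)/\Lambda.\tag{8}$$

Choose an integer $k=O(L)$ with $2^k>n^{10}+1$. For each step $t$, define $0=t_0\le\dots\le t_k\le t_{k+1}=t$ as in Step 2 of Algorithm 1, now with $2^{k-\nu}$ in place of $h_\nu$. Since $g(y^0)\le\tau$, we have $\xi_i(y^0)\le1/8$. So if $\xi_i(y^t)\ge1/4$, then $\xi_i$ changes by at least $\theta=1/(8k+8)$ across some pair $(t_{\nu-1},t_\nu)$.

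This cannot be the last pair, by (8), because $\Delta(t_k,t)\le2$ and $4/\Lambda<\theta^2$. For $1\le\nu\le k$, a pair of distinct steps $(t_{\nu-1},t_\nu)$ is determined by $t_\nu>0$. Hence there are at most $p_T/2^{k-\nu}$ such pairs. Each has $\Delta\le3\cdot2^{k-\nu}$, so by (8) it accounts for weight at most $6\cdot2^{k-\nu}/(\Lambda\theta^2)$. Summing over $\nu$ and using (3), we obtain

$$W\le O(L^3/\Lambda)\,p_T\le O(L^3)\,b^2W^*+\tfrac12(F+W)+\tfrac14$$

for large $n$. Since $W$, $F$ and $W^*$ are nonnegative integers, $W=O(F+L^3b^2W^*)$. $\square$

The factor $b^2$ multiplies $W^*$ but not $F$. This lets us determine the values of a comparison system one digit at a time without accumulating powers of $b$.

By adding dummy variables, we may assume that $m$ is large. Put

$$n=m^3,\qquad q=\big\lceil(\ln m/\ln\ln m)^{1/4}\big\rceil,\qquad b=\big\lceil(3m+1)^{1/q}\big\rceil.$$

Write all values with $q$ digits in base $b$. The *block* of a prefix is the interval of integers that begin with it. Level $\nu$ of the next algorithm maintains a prefix $z_i^\nu$ of length $\nu$ for each $i$, read as an integer, with $z_i^0=0$.

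**Algorithm 2.**

**Input:** A comparison system with integer weights $1\le\omega_i\le m^2$.

**Initialization:** Start one copy of the algorithm of Lemma 6 for each level $\nu=1,\dots,q$. At level $\nu$, represent $i$ by an anchored variable of weight $\omega_i$ whose initial value is the $\nu$-th digit of $a_i$. Label it with the block of the first $\nu-1$ digits of $a_i$.

When new comparisons arrive, perform the following for $\nu=1,\dots,q$.

**Step 1:** If $z_i^{\nu-1}$ has changed, create a free variable of weight $\omega_i$, labelled with the new block. It becomes the representative of $i$. Former representatives and their constraints remain in the system.

**Step 2:** Restrict the representative of each $i$ to those digits whose sub-block of its label meets $I_i$. These digits form an interval.

**Step 3:** For each comparison $z_j\le z_i$ received so far with $z_j^{\nu-1}=z_i^{\nu-1}$, impose the same comparison on the current representatives.

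**Step 4:** Update the solution by Lemma 6. Obtain $z_i^\nu$ by appending the value of the representative of $i$ to $z_i^{\nu-1}$.

**Output:** The vector $z^q$.

**Lemma 7.** *As long as the system has a solution within $\omega$-weighted distance $2m$ of the initial vector, Algorithm 2 maintains a solution. Its total $\omega$-cost is at most $2mb^2(\alpha'(n)+1)^q$, which is less than $m^2$.*

*Proof.* Let $C_\nu$ be the total weight of the changes of $z^\nu$. We prove by induction on $\nu$ that $z^\nu$ satisfies all comparisons, that the block of $z_i^\nu$ meets $I_i$, and that

$$C_\nu+2mb^2\le2mb^2(\alpha'(n)+1)^\nu.$$

These claims are trivial for $\nu=0$. By the choice of $b$ and $q$, the number $b^2(\alpha'(n)+1)^q$ has the form (1). So the right side is less than $m^2$. In particular, the inductive hypothesis shows that level $\nu$ creates fewer than $m^2$ free variables, and the size assumptions of Lemma 6 hold.

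Let $z^*$ be the assumed solution at the last time considered. To each present or former representative of $i$ with label $Q$, assign the $\nu$-th digit of the point of $Q$ nearest to $z_i^*$. That point lies in $I_i$, because $I_i$ contains $z_i^*$ and meets $Q$. Comparisons are imposed only between variables with the same label, and projection onto an interval is monotone. Hence this assignment satisfies every constraint ever imposed at level $\nu$. If $z_i^*=a_i$, it gives the anchored variable of $i$ its initial value.

Lemma 6 therefore applies with $W^*\le2m$ and $F=C_{\nu-1}$. It yields

$$C_\nu\le C_{\nu-1}+\alpha'(n)(C_{\nu-1}+2mb^2),$$

which is the required bound. Steps 2 and 3 ensure the other two claims. For $\nu=q$, they say that $z^q$ is a solution. $\square$

**Theorem 2.** *Feasible comparison systems have a deterministic polynomial-time online algorithm with competitive ratio (1). The same holds for the online inverse matroid problem with conditions (I) and (II), provided that it is feasible at every stage.*

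*Proof.* Write $j\preceq i$ if $j=i$ or a chain of comparisons leads from $z_j$ up to $z_i$. A system with intervals $I'_i$ is feasible exactly when $\min I'_j\le\max I'_i$ for all $j\preceq i$. In that case $z_i=\max_{j\preceq i}\min I'_j$ is a solution. Keeping a variable unchanged means replacing its interval by $\{a_i\}$. Thus the sets of variables whose modification suffices are the node covers of an explicit graph, possibly with loops. By [6], we can compute a solution whose distance $G_t$ from the initial vector satisfies $\mathrm{OPT}_t\le G_t\le2\,\mathrm{OPT}_t$.

While $G_t=0$, output this solution, at no cost. Afterwards work in phases. A phase that begins at stage $t$ sets $G=2G_t$ and lasts while the current estimate is at most $G$. It runs Algorithm 2 from the initial vector, on all comparisons, with weights

$$\omega_i=\min\{m^2,\ 1+\lfloor mw_i/G\rfloor\}.$$

Throughout the phase, an optimal solution has $\omega$-distance at most $2m$, so Lemma 7 applies. Variables of weight $m^2$ are never changed, and the others satisfy $w_i\le G\omega_i/m$. Hence the phase costs at most $2Gb^2(\alpha'(n)+1)^q$. Returning to the initial vector at its end at most doubles this.

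The value $G$ more than doubles between phases, and its last value is at most $4\,\mathrm{OPT}_T$. The total cost is therefore at most $32b^2(\alpha'(n)+1)^q\,\mathrm{OPT}_T$.

For matroids, the comparisons of Lemma 5 are found with $O(m^2)$ independence tests per stage. $\square$

## 5 Online inverse problem for uniquely optimal bases

Under condition (III) the comparisons are strict, and projection onto a block does not preserve them. We therefore describe each utility by two integers that obey weak comparisons, and break the remaining ties by Corollary 1.

With $v_1<\dots<v_N$ as before, write $c_i=v_{a_i}$, $c_i-l_i=v_{\underline a_i}$ and $c_i+u_i=v_{\overline a_i}$. Give element $i$ two variables, each with penalty $w_i$:

$$z_i^-\in[\underline a_i-1,\ \overline a_i-1],\ \text{ initially }a_i-1;\qquad z_i^+\in[\underline a_i,\ \overline a_i],\ \text{ initially }a_i.$$

Impose $z_i^-\le z_i^+$ for every $i$. For each required inequality $d_j<d_i$, impose $z_j^+\le z_i^-$.

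An admissible vector $\mathbf d$ gives a solution: let $z_i^-$ count the values $v_k<d_i$, and let $z_i^+$ count the values $v_k\le d_i$. If $d_i=c_i$, these are the initial values. Hence this comparison system is feasible, with optimum at most $2\,\mathrm{OPT}_T$.

**Algorithm 3** (one stage).

**Input:** The strict comparisons of Lemma 5 received so far.

**Step 1:** Update $z^-$ and $z^+$ by Theorem 2. Say that $i$ is *at rest* if both its variables have their initial values.

**Step 2:** By Corollary 1, with weights $w_i$ and size $O(m)$, maintain a vector $x$ with $1\le x_i\le m$ and with $x_j+1\le x_i$ whenever $d_j<d_i$ is required. Activate $i$ the first time it is not at rest.

**Step 3:** If $i$ is at rest, put $d_i=c_i$. Otherwise put

$$k_i=\max\{z_i^-,\underline a_i\},\qquad d_i=v_{k_i}+\frac{x_i}{m+1}\,(v_{k_i+1}-v_{k_i}).$$

**Output:** The vector $\mathbf d$.

**Theorem 3.** *Suppose that the online inverse matroid problem with conditions (II) and (III) is feasible at every stage. Then Algorithm 3 solves it deterministically, in polynomial time, with competitive ratio (1).*

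*Proof.* The system of Step 2 is feasible because the strict comparisons are acyclic. If $i$ is not at rest, then $\underline a_i<\overline a_i$. It follows that $z_i^-\le k_i\le z_i^+$ and $\underline a_i\le k_i<\overline a_i$. So (II) holds. With $v_0=-\infty$ and $v_{N+1}=+\infty$, every element satisfies

$$v_{z_i^-}<d_i<v_{z_i^++1}.$$

Suppose that $d_j<d_i$ is required, so that $z_j^+\le z_i^-$. There are three cases.

- If $j$ is at rest, then $d_j=v_{z_j^+}\le v_{z_i^-}<d_i$.
- If $i$ is at rest, then $d_i=v_{z_i^-+1}\ge v_{z_j^++1}>d_j$.
- If neither is at rest, then $k_j\le k_i$ and $x_j<x_i$, so $d_j<d_i$.

Thus (III) holds by Lemma 5.

Let $C$ be the total cost of Step 1. By Theorem 2, $C\le2\rho(2m)\,\mathrm{OPT}_T$. The elements activated in Step 2 have total penalty at most $C$, so Step 2 costs at most $8\alpha(O(m))\,C$. An entry $d_i$ changes only when one of these two steps charges for $i$. The resulting ratio again has the form (1). $\square$

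We apply this to the prediction problem studied in [20].

**Corollary 2.** *Suppose that every $B_t$ is the unique optimal base of $M_t$ under a fixed hidden vector, which differs from a known vector $\mathbf c$ in $k$ entries. A deterministic polynomial-time algorithm, not knowing $k$, can predict each $B_t$ from $M_t$ and the earlier observations with at most $k\,m^{o(1)}$ mistakes in total.*

*Proof.* By Lemma 5, only the order of the hidden entries matters. So we may assume that they lie in $[\min_ic_i-1,\max_ic_i+1]$. Run Algorithm 3 with this range and unit penalties, and predict an optimal base under $\mathbf d^{t-1}$. After a mistake, (III) forces $\mathbf d^t\ne\mathbf d^{t-1}$. Since $\mathrm{OPT}_T\le k$, Theorem 3 gives the bound. $\square$

## 6 Lower bounds

All penalties in this section equal one. A single comparison is imposed by a rank-one matroid with two non-loop elements. An element is *fixed* if $l_i=u_i=0$. The randomized bounds use input distributions that do not depend on the algorithm, so they hold against an oblivious adversary.

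**Proposition 1.** *In both cases of the problem, every randomized online algorithm has competitive ratio $\Omega(\log m)$.*

*Proof.* Take fixed elements with utilities $0,1,\dots,4^k$, and one element with range $[0,4^k]$. In each of $k$ rounds, use two comparisons to confine that element to a uniformly random quarter of its current interval. Its present value lies in at most two of the four closed quarters. So the expected cost is at least $k/2$, while the optimum is at most one. $\square$

The next result shows that Theorem 2 does not extend from one matroid to two.

**Proposition 2.** *Suppose that each observation is a common base of two partition matroids, and must remain optimal among their common bases. Then every randomized online algorithm has competitive ratio $\Omega(m)$.*

*Proof.* Any two disjoint nonempty sets $X,Y$ of equal size are the two perfect matchings of an even cycle, possibly of length two. They are therefore the only common bases of two partition matroids in which all other elements are loops. Presenting both imposes $\mathbf d(X)=\mathbf d(Y)$.

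Take $2k$ movable elements with sufficiently wide bounds, $2k$ fixed elements of utility $0$, and one fixed element of utility $1$. For large $k$, the Gilbert–Varshamov bound [17] gives a $k\times2k$ zero-one matrix $Q$ of rank $k$ over $GF(2)$ in which any $\lfloor k/5\rfloor$ columns are independent. Both properties then hold over the reals. Use the fixed zeros to impose $Q\mathbf d=0$ on the movable elements. Two distinct solutions differ in at least $k/5$ entries.

Some $k$ coordinates of a solution can be prescribed freely. Fix them one at a time to independent random bits. Each time, the algorithm must move to another solution with probability at least $1/2$. Its expected cost is at least $k^2/10$, while the optimum is at most $2k$. $\square$

Finally, Theorem 3 depends on the requirement that earlier observations stay in force.

**Proposition 3.** *Suppose that only the current base must be uniquely optimal, and that the cost is compared with the best offline sequence of vectors. Then every deterministic algorithm has competitive ratio at least $m/2$.*

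*Proof.* Give all $m\ge2$ elements the same nontrivial range. Every vector violates one of the comparisons $d_i<d_{i+1}$, with indices modulo $m$. Present a violated one at each of $T$ stages. The algorithm pays at least $T$.

Some comparison $d_i<d_{i+1}$ is presented at most $T/m$ times. Offline, choose interior values with $d_{i+1}<d_{i+2}<\dots<d_i$. Whenever that comparison is presented, lower $d_i$ and afterwards restore it. This costs at most $m+2T/m$. Let $T\to\infty$. $\square$

## 7 Conclusion

When observations accumulate and remain consistent, the inverse matroid problem under the sum-type weighted Hamming distance can be solved online and deterministically within a factor $m^{o(1)}$ of the offline optimum. This holds for optimal and for uniquely optimal bases, with arbitrary bounds and penalties. For optimal common bases of two matroids, no sublinear factor is possible.

Three questions remain. We do not know whether the ratio can be made polylogarithmic. Our algorithm uses the ellipsoid method, and a combinatorial implementation would be desirable. Proposition 3 also leaves open what randomized algorithms can achieve under the Hamming distance when old observations expire.
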